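\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remarks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\gbf}{\mathbf{g}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\xhat}{\hat{\mathbf{x}}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\etol}{\epsilon_{\mathrm{tol}}}

\title{A Short Convergence Proof of the Learnable Descent Algorithm\\ for Nonsmooth Nonconvex Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

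\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence and complexity theorems for the learnable descent algorithm of Chen, Liu, Ye and Zhang. The proof has one lemma, which bounds the smoothed objective function between two quadratics. The upper quadratic gives the $O(\etol^{-3})$ iteration bound. The curvature of the lower quadratic does not depend on the smoothing parameter, so this bound passes to the limit and gives Clarke stationarity directly from the definition. No subdifferential is computed, and no result of nonsmooth analysis is used. The assumptions and step sizes are the original ones. We also make two small corrections to the original explicit iteration bound and show that both are necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many image reconstruction methods minimize the sum of a data fidelity term and a regularizer learned from examples. When the regularizer is a sparsity-promoting norm of the output of a neural network, this sum is neither smooth nor convex. The learnable descent algorithm (LDA) of Chen, Liu, Ye and Zhang \cite{LDA} solves such problems with a convergence guarantee, and its analysis has been the template for several later reconstruction networks \cite{ELDA,LPAM,CDY26}.

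\subsection{Background of the learnable descent algorithm}

LDA replaces the objective function $\phi$ by a smooth approximation $\phi_\eps$. Each iteration lowers $\phi_\eps$ at least as much as a gradient step would, and $\eps$ is reduced whenever the gradient becomes small. The main theorem \cite[Theorem 3.6]{LDA} says that the iterates at which $\eps$ is reduced have an accumulation point, and that all their accumulation points are Clarke stationary for $\phi$. Its companion \cite[Theorem 3.5]{LDA} says that a tolerance $\etol$ is reached in $O(\etol^{-3})$ iterations.

The original proof rests on four lemmas: a formula for the Clarke subdifferential of the regularizer, a Lipschitz estimate for the smoothed gradient, a convergence result for fixed $\eps$, and a comparison of two smoothing levels. Stationarity is then obtained by splitting the features into those that vanish at the limit point and those that do not, and matching the smoothed gradients with the subdifferential formula term by term.

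\subsection{Our goal and approach}

Our goal is to prove both theorems using only multivariable calculus. The approach is to keep the smoothed function in the form of a maximum and never evaluate that maximum. This has three consequences. (i) After a constant is added, the expression being maximized is nondecreasing in $\eps$, so different smoothing levels are compared by inspection. (ii) Freezing the maximizer at one point gives a two-sided quadratic bound. Its upper half shows that every iteration which fails to reduce $\eps$ forces a definite decrease of one bounded potential. (iii) Its lower half is uniform in $\eps$, and in the limit it becomes
\[
\phi(\zbf)\ \ge\ \phi(\xhat)-\frac{\rho}{2}\|\zbf-\xhat\|^2\qquad\text{for all }\zbf,
\]
where $\xhat$ is the accumulation point and $\rho$ is a constant. Clarke stationarity is immediate from this inequality.

The main theorem is proved exactly as stated in \cite{LDA}, and so is the rate $O(\etol^{-3})$. The explicit bounds of \cite[Theorem 3.5]{LDA} are recovered after correcting a misprinted subscript and allowing for the one iteration that every smoothing level requires. Without these corrections they are false.

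\subsection{Notations and organization}

We keep the notation of \cite{LDA}, and statement numbers refer to its arXiv version. The symbol $\|\cdot\|$ means the Euclidean norm of a vector or the operator norm of a matrix, and $\nabla\gbf$ is the Jacobian of a mapping $\gbf$. Section \ref{sec:related} describes earlier proofs and the ideas we borrow. Section \ref{sec:analysis} contains the setting and the complete proof. Section \ref{sec:comparison} compares it with the original one, and Section \ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

\subsection{Learnable descent algorithms}

The later analyses of LDA-type methods that we know retain the structure of \cite{LDA}. In \cite{ELDA}, a variant with line search is treated by quoting the Lipschitz estimate and adapting both the fixed-$\eps$ lemma and the three-case comparison of smoothing levels. In \cite{LPAM}, a two-block method is studied. There, Lipschitz continuity of the gradient, monotonicity in $\eps$ up to a shift, and gradient consistency are taken as hypotheses and then checked for an MRI model. In \cite{CDY26}, an $O(\etol^{-3})$ bound is obtained for a modified line search. That work imports the subdifferential formula and the Lipschitz estimate from \cite{LDA}, and again starts with the case of fixed $\eps$.

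\subsection{Smoothing methods for nonsmooth and nonconvex optimization}

The smoothing used by LDA is Nesterov's \cite{Nes05}. Reducing the parameter when the gradient is small goes back to the smoothing gradient methods of \cite{ZC09,Chen12}, and worst-case bounds for a related adaptive scheme are proved in \cite{BC13}. In \cite{Chen12}, Clarke stationarity is deduced from gradient consistency, which ensures that limits of smoothed gradients are subgradients. In \cite{BW21}, an $O(\epsilon^{-3})$ bound is proved for a linear inner mapping and a prescribed smoothing schedule, using properties of the Moreau envelope. In \cite{KY24}, this is extended to nonlinear inner mappings by means of a gradient consistency theorem proved with variational analysis.

The ingredients of our proof have precedents. Weak convexity of a Lipschitz convex function composed with a smooth mapping is standard \cite{DP19}. Deng and Gao \cite{DG25} show that Nesterov's smoothing of such a composition is smooth, and weakly convex with a modulus independent of the parameter. This is the result closest to Lemma \ref{lem:quad}, which we prove directly but do not claim as a new fact. Our potential is the one in \cite[Lemma 3.4]{LDA}. Telescoping across all smoothing levels at once is done in \cite{BW21}, and counting successful and unsuccessful iterations separately is routine in complexity analysis \cite{CGT22}. Taking limits in a subgradient inequality is a classical device of convex analysis \cite[Section 24]{Roc70}. Our contribution is the resulting proof for LDA, in which a single elementary estimate yields both theorems.

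\section{LDA and Convergence Analysis}
\label{sec:analysis}

Let $f:\R^n\to\R$ and $\gbf=(\gbf_1,\dots,\gbf_m):\R^n\to\R^{md}$, where each $\gbf_i$ takes values in $\R^d$. The problem is
\begin{equation}\label{eq:phi}
\min_{\xbf\in\R^n}\ \phi(\xbf):=f(\xbf)+r(\xbf),\qquad r(\xbf):=\sum_{i=1}^m\|\gbf_i(\xbf)\|.
\end{equation}
The standing assumptions are those of \cite{LDA}.
\begin{itemize}
\item \textbf{(A1)} $f$ has an $L_f$-Lipschitz gradient.
\item \textbf{(A2)} $\gbf$ has an $L_g$-Lipschitz Jacobian, and $\|\nabla\gbf(\xbf)\|\le M$ for all $\xbf$, where $M>0$.
\item \textbf{(A3)} $\phi$ is coercive and has a finite minimum value $\phi^*$.
\end{itemize}
In particular, $\gbf$ is $M$-Lipschitz and $\phi$ is locally Lipschitz. For $\eps>0$ we write
\[
\rho:=L_f+\sqrt m\,L_g,\qquad L_\eps:=\rho+\frac{M^2}{\eps}.
\]

\subsection{Smooth Approximation of the Objective Function}

Let $\Ycal\subset\R^{md}$ be the product of $m$ closed unit balls of $\R^d$, so that $r(\xbf)=\max_{\ybf\in\Ycal}\langle\gbf(\xbf),\ybf\rangle$. LDA works with
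\[
r_\eps(\xbf):=\max_{\ybf\in\Ycal}\Big\{\langle\gbf(\xbf),\ybf\rangle-\frac\eps2\|\ybf\|^2\Big\},\qquad \phi_\eps:=f+r_\eps .
\]
Their differentiability for $\eps>0$ will follow from Lemma \ref{lem:quad}. We use the shifted function $\Phi_\eps:=\phi_\eps+m\eps/2$, that is,
\[
\Phi_\eps(\xbf)=\max_{\ybf\in\Ycal}F_\eps(\xbf,\ybf),\qquad
F_\eps(\xbf,\ybf):=f(\xbf)+\langle\gbf(\xbf),\ybf\rangle+\frac\eps2\big(m-\|\ybf\|^2\big).
\]
Since $0\le m-\|\ybf\|^2\le m$ on $\Ycal$, we have
\begin{equation}\label{eq:order}
\phi\ \le\ \Phi_{\eps'}\ \le\ \Phi_{\eps}\ \le\ \phi+\frac{m\eps}{2}\qquad\text{whenever }0<\eps'\le\eps.
\end{equation}

\subsection{The Descent Algorithm}

Algorithm \ref{alg:lda} restates LDA. As in \cite{LDA}, the step sizes $\tau_k$ are arbitrary, while
\begin{equation}\label{eq:step}
\frac{1}{\delta_1L_{\eps_k}}\le\alpha_k\le\frac{1}{\delta_2L_{\eps_k}}\qquad\text{for fixed }\delta_1\ge\delta_2>1.
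\end{equation}

\begin{algorithm}[ht]
\caption{The learnable descent algorithm of \cite{LDA} for problem \eqref{eq:phi}}
\label{alg:lda}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\xbf_0\in\R^n$, $\gamma\in(0,1)$, $\eps_0>0$, $\sigma>0$, $\etol\ge0$.
\FOR{$k=0,1,2,\dots$}
\STATE $\zbf_{k+1}=\xbf_k-\alpha_k\nabla f(\xbf_k)$
\STATE $\ubf_{k+1}=\zbf_{k+1}-\tau_k\nabla r_{\eps_k}(\zbf_{k+1})$
\STATE $\vbf_{k+1}=\xbf_k-\alpha_k\nabla\phi_{\eps_k}(\xbf_k)$
\STATE $\xbf_{k+1}=\ubf_{k+1}$ if $\phi_{\eps_k}(\ubf_{k+1})\le\phi_{\eps_k}(\vbf_{k+1})$, else $\xbf_{k+1}=\vbf_{k+1}$
\STATE $\eps_{k+1}=\gamma\eps_k$ if $\|\nabla\phi_{\eps_k}(\xbf_{k+1})\|<\sigma\gamma\eps_k$, else $\eps_{k+1}=\eps_k$
\STATE Stop and return $\xbf_{k+1}$ if $\sigma\eps_k<\etol$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We study the infinite sequence generated when Line 8 is ignored. A run with a positive tolerance or an iteration cap is an initial part of such a sequence. Call iteration $k$ a \emph{success} if Line 7 reduces $\eps_k$, and a \emph{failure} otherwise. Let $k_1<k_2<\cdots$ be the successes and put $k_0=-1$. Thus $\eps_k=\eps_0\gamma^l$ for $k_l<k\le k_{l+1}$.

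\subsection{Convergence and Complexity Analysis}

\begin{definition}[Clarke stationary point \cite{Cla83}]\label{def:clarke}
A point $\xhat$ is Clarke stationary for $\phi$, written $0\in\partial\phi(\xhat)$, if
\[
\limsup_{\xbf\to\xhat,\ t\downarrow0}\frac{\phi(\xbf+t\vbf)-\phi(\xbf)}{t}\ \ge\ 0\qquad\text{for every }\vbf\in\R^n.
\]
\end{definition}

Both theorems come from the following estimate.

\begin{lemma}\label{lem:quad}
For $\eps>0$ the function $\phi_\eps$ is differentiable, and for all $\xbf,\zbf\in\R^n$,
\begin{equation}\label{eq:quad}
-\frac{\rho}{2}\|\zbf-\xbf\|^2\ \le\ \Phi_\eps(\zbf)-\Phi_\eps(\xbf)-\langle\nabla\phi_\eps(\xbf),\zbf-\xbf\rangle\ \le\ \frac{L_\eps}{2}\|\zbf-\xbf\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ybf$ maximize $F_\eps(\xbf,\cdot)$ over the compact convex set $\Ycal$. For every $\wbf\in\Ycal$, first-order optimality gives $\langle\gbf(\xbf)-\eps\ybf,\wbf-\ybf\rangle\le0$, and hence
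\begin{align*}
F_\eps(\zbf,\wbf)-F_\eps(\zbf,\ybf)
&=\langle\gbf(\zbf)-\eps\ybf,\wbf-\ybf\rangle-\frac\eps2\|\wbf-\ybf\|^2\\
&\le\langle\gbf(\zbf)-\gbf(\xbf),\wbf-\ybf\rangle-\frac\eps2\|\wbf-\ybf\|^2
\ \le\ \frac{\|\gbf(\zbf)-\gbf(\xbf)\|^2}{2\eps}.
\end{align*}
Maximizing over $\wbf$, we obtain
\begin{equation}\label{eq:gap}
0\ \le\ \Phi_\eps(\zbf)-F_\eps(\zbf,\ybf)\ \le\ \frac{M^2}{2\eps}\|\zbf-\xbf\|^2 .
\end{equation}
The gradient $\nabla f+\nabla\gbf^\top\ybf$ of $F_\eps(\cdot,\ybf)$ is $\rho$-Lipschitz because $\|\ybf\|\le\sqrt m$. Let $\pbf$ be its value at $\xbf$. Since $F_\eps(\xbf,\ybf)=\Phi_\eps(\xbf)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\big|F_\eps(\zbf,\ybf)-\Phi_\eps(\xbf)-\langle\pbf,\zbf-\xbf\rangle\big|\ \le\ \frac\rho2\|\zbf-\xbf\|^2 .
\end{equation}
Together, \eqref{eq:gap} and \eqref{eq:taylor} give \eqref{eq:quad} with $\pbf$ in place of $\nabla\phi_\eps(\xbf)$. This in turn shows that $\Phi_\eps$, and thus $\phi_\eps$, is differentiable at $\xbf$ with gradient $\pbf$.
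\end{proof}

The upper half of \eqref{eq:quad} gives the iteration complexity. To state it, set
\begin{equation}\label{eq:const}
\kappa:=\frac{\delta_1\delta_2}{\delta_2-1},\qquad
\Delta:=\phi(\xbf_0)-\phi^*+\frac{m\eps_0}{2},\qquad
c_1:=\frac{2\kappa\rho\Delta}{\sigma^2\eps_0^2\gamma^2},\qquad
c_2:=\frac{2\kappa M^2\Delta}{\sigma^2\eps_0^3\gamma^3},
\end{equation}
and $B_l:=c_1\gamma^{-2l}+c_2\gamma^{-3l}$.

\begin{theorem}\label{thm:complexity}
Assume (A1)--(A3) and \eqref{eq:step}, and let $\xbf_0$ be arbitrary.
\begin{enumerate}
\item There are infinitely many successes, and $k_{l+1}\le l+B_l/2$ for every $l\ge0$.
\item Let $0<\etol\le\sigma\eps_0$, $R:=\sigma\eps_0/\etol$ and $\ell:=1+\lfloor\log_{1/\gamma}R\rfloor$. Then Line 8 stops the algorithm at the iteration with index
\begin{equation}\label{eq:total}
T=k_\ell+1\ \le\ \ell+\frac{c_1R^2+c_2R^3}{2}\ =\ O(\etol^{-3}).
\end{equation}
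(For $\etol>\sigma\eps_0$ it stops at index $0$.)
\end{enumerate}
\end{theorem}

\begin{proof}
1. Put $V_k:=\Phi_{\eps_k}(\xbf_k)$ and $G_k:=\|\nabla\phi_{\eps_k}(\xbf_k)\|$. Using in turn \eqref{eq:order}, Line 6, the upper bound in \eqref{eq:quad}, and \eqref{eq:step}, we get
\begin{equation}\label{eq:descent}
V_{k+1}\le\Phi_{\eps_k}(\xbf_{k+1})\le\Phi_{\eps_k}(\vbf_{k+1})
\le V_k-\alpha_k\Big(1-\frac{\alpha_kL_{\eps_k}}{2}\Big)G_k^2
\le V_k-\frac{G_k^2}{\kappa L_{\eps_k}} .
\end{equation}
So $V_k$ is nonincreasing. Its total decrease is at most $\Delta$, because \eqref{eq:order} gives
\begin{equation}\label{eq:level}
\phi^*\le\phi(\xbf_k)\le V_k\le V_0\le\phi^*+\Delta .
\end{equation}
Fix $\eps=\eps_0\gamma^l$ and count the iterations $k$ with $\eps_k\ge\eps$. At most $l+1$ of them are successes. If such a $k$ is a failure, then $\eps_{k+1}=\eps_k\ge\eps$ and $G_{k+1}\ge\sigma\gamma\eps$, so \eqref{eq:descent} yields
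\[
V_{k+1}-V_{k+2}\ \ge\ \frac{(\sigma\gamma\eps)^2}{\kappa L_\eps}\ \ge\ \frac{2\Delta}{B_l}.
\]
Hence at most $B_l/2$ of them are failures. The count is therefore finite, which means that $k_{l+1}$ exists. The iterations counted are exactly $0,\dots,k_{l+1}$, and so $k_{l+1}+1\le l+1+B_l/2$.

2. The integer $\ell$ is the least one with $\sigma\eps_0\gamma^\ell<\etol$, so $T=k_\ell+1$. Apply Statement 1 with $l=\ell-1$, and use $\gamma^{-(\ell-1)}\le R$.
\end{proof}

The lower half of \eqref{eq:quad} now gives the main theorem.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and \eqref{eq:step}, and run Algorithm \ref{alg:lda} from any $\xbf_0$ with $\etol=0$.
\begin{enumerate}
\item The sequence $\{\xbf_{k_l+1}\}_{l\ge1}$ has an accumulation point.
\item Each accumulation point $\xhat$ of this sequence is Clarke stationary for $\phi$, and it satisfies
\begin{equation}\label{eq:prox}
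\phi(\zbf)\ \ge\ \phi(\xhat)-\frac\rho2\|\zbf-\xhat\|^2\qquad\text{for all }\zbf\in\R^n .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
1. The sequence is infinite by Theorem \ref{thm:complexity}, and bounded by \eqref{eq:level} and the coercivity of $\phi$.

2. Fix $\zbf$. For $\xbf=\xbf_{k_l+1}$ and $\eps=\eps_{k_l}=\eps_0\gamma^{l-1}$, Line 7 gives $\|\nabla\phi_\eps(\xbf)\|<\sigma\gamma\eps$. By \eqref{eq:order} and the lower bound in \eqref{eq:quad},
\[
\phi(\zbf)+\frac{m\eps}{2}\ \ge\ \Phi_\eps(\zbf)\ \ge\ \phi(\xbf)-\sigma\gamma\eps\|\zbf-\xbf\|-\frac\rho2\|\zbf-\xbf\|^2 .
\]
Let $l\to\infty$ along a subsequence on which $\xbf\to\xhat$. Since $\eps\to0$ and $\phi$ is continuous, we obtain \eqref{eq:prox}. Taking $\zbf=\xhat+t\vbf$ there gives
\[
\frac{\phi(\xhat+t\vbf)-\phi(\xhat)}{t}\ \ge\ -\frac{\rho t}{2}\|\vbf\|^2\ \longrightarrow\ 0\qquad\text{as }t\downarrow0,
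\]
so the upper limit in Definition \ref{def:clarke} is nonnegative.
\end{proof}

\begin{remark}
The proof uses only that $\Ycal$ is nonempty, compact and convex with $\|\ybf\|^2\le m$ on $\Ycal$. It therefore applies unchanged when the $l_{2,1}$ norm is replaced by any other norm, with $\Ycal$ the dual unit ball and $m=\max_{\ybf\in\Ycal}\|\ybf\|^2$.
\end{remark}

\section{Comparison with the Original Analysis}
\label{sec:comparison}

Nothing in this section is needed for the two theorems above.

\subsection{Structure of the proof}

Table \ref{tab:compare} shows what becomes of each step of \cite{LDA}. The largest saving is in the stationarity argument. The proofs in \cite{LDA,LPAM,Chen12,KY24} take a limit of gradients, and must then show that the limit belongs to a subdifferential. This requires an explicit formula, a chain rule or a gradient consistency theorem. We take the limit of an inequality between function values, which requires only the continuity of $\phi$. The removed steps have not been replaced by citations: even the differentiability of $\phi_\eps$ is obtained without Danskin's theorem or the theory of Moreau envelopes.

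\begin{table}[ht]
\centering
\caption{The steps of the proof in \cite{LDA} and their counterparts here.}
\label{tab:compare}
\medskip
\begin{tabular}{p{0.55\textwidth}p{0.36\textwidth}}
\toprule
\textbf{Step in \cite{LDA}} & \textbf{Present proof}\\
\midrule
Piecewise formulas for $r_\eps$ and $\nabla r_\eps$ & Not needed\\
Lemma 3.1: formula for $\partial r$ & Not needed\\
Lemma 3.2: Lipschitz continuity of $\nabla r_\eps$ & Replaced by Lemma \ref{lem:quad}\\
Lemma 3.3: separate analysis for fixed $\eps$ & The single line \eqref{eq:descent}\\
Lemma 3.4: three-case comparison of smoothing levels & $\|\ybf\|^2\le m$\\
Theorem 3.5: restart on each segment and sum & One count of failures\\
Theorem 3.6: index sets and distance to $\partial\phi(\xhat)$ & Limit in the lower half of \eqref{eq:quad}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Explicit iteration bounds}

In our notation, \cite[Theorem 3.5]{LDA} asserts that
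\begin{equation}\label{eq:original}
k_{l+1}-k_l\le B_l,\qquad
T=\sum_{l=0}^{\ell-1}(k_{l+1}-k_l)\le c_1\frac{R^2-\gamma^2}{1-\gamma^2}+c_2\frac{R^3-\gamma^3}{1-\gamma^3}.
\end{equation}
The sum $T$ is the quantity counted there as the total number of iterations. (Since indices start at $0$, the loop is executed $T+1$ times.) The constants printed in that theorem have $\delta_1-1$ in the denominator, whereas \eqref{eq:const} has $\delta_2-1$. This is a misprint in \cite{LDA}: the constants are derived from its Lemma 3.3, which has $\delta_2-1$.

The bounds \eqref{eq:original} follow from Theorem \ref{thm:complexity}. Since $k_l\ge l-1$, the integer $N=k_{l+1}-k_l$ satisfies $N-1\le B_l/2$. Either $N=1$, or $N\le2(N-1)\le B_l$. Therefore
\[
k_{l+1}-k_l\ \le\ \max\{1,B_l\}\qquad\text{for all }l\ge0 .
\]
If $c_1+c_2\ge1$, then every $B_l\ge1$ and this is the first bound in \eqref{eq:original}. The second follows by summing the geometric series and using $\gamma^{-(\ell-1)}\le R$. If $c_1+c_2<1$, the first bound in \eqref{eq:original} is false for $l=0$, because $k_1-k_0\ge1$. So we recover \eqref{eq:original} in every case in which it can hold. Moreover, the coefficient of $R^3$ in \eqref{eq:total} is $(1-\gamma^3)/2$ times the one in \eqref{eq:original}.

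One example shows that both corrections are needed. Take $n=m=d=1$, $f(x)=x^2/2$, $\gbf\equiv0$, $L_f=M=1$, $L_g=0$, $x_0=\eps_0=1$, $\gamma=1/2$, $\delta_2=2$ and $\alpha_k=1/(\delta_1L_{\eps_k})$. Then $\Delta=1$ and $c_1+c_2=24\kappa/\sigma^2$. For $l=0$ and $R=1$, both bounds in \eqref{eq:original} read $k_1+1\le c_1+c_2$.
\begin{itemize}
\item Let $\delta_1=100$ and $\sigma=1$. For $k\le k_1+1$ we have $x_k=(1-1/200)^k\ge1-k/200$. The first success requires $x_{k_1+1}<1/2$, so $k_1+1>100$. The misprinted constants would give $c_1+c_2=24\cdot200/99<49$.
\item Let $\delta_1=2$ and $\sigma=10$. The misprint now has no effect, and $c_1+c_2=0.96<1\le k_1+1$.
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

We derived the convergence and complexity theorems for LDA from one two-sided quadratic bound on the smoothed objective function. The upper bound limits how often the smoothing parameter can fail to decrease. The lower bound persists as the parameter tends to zero and certifies stationarity of the limit. The argument keeps the original hypotheses and needs no subdifferential calculus.

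\end{document}
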